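\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assA}{Assumption}
\theoremstyle{definition}\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title{Identification and Estimation of Conditional Random Coefficient Models with a Binary Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a binary treatment, selection on observables reveals the marginal laws of the two potential outcomes but not the distribution of individual effects. This paper shows that control variables can supply the missing information. The controls are assumed to reweight the joint law of the potential outcomes through two continuously distributed scores, one for each outcome. The scores, the weight functions and the dependence between the outcomes are all unknown. Under analyticity and completeness, the conditional distribution of the random coefficients is point identified unless the observed outcome laws form an exponential family with at most three parameters. This threshold is sharp. For exponential weights the problem is solved completely: identification fails exactly for matching pairs of normal, Poisson, binomial, gamma and negative binomial regression models. In this submodel I derive a closed form for the covariance of the potential outcomes and a two-stage sieve estimator, which uses machine learning only for two conditional means. It recovers every conditional moment of the individual effect at the machine learning rate up to logarithms, and the conditional distribution at the optimal Wasserstein rate $\log\log n/\log n$.
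\end{abstract}

\section{Introduction}
Individuals with the same observed characteristics may respond differently to the same treatment. Conditional average effects are silent on this part of heterogeneity. They do not tell us, for example, how many people a program harms.

The random coefficient (RC) model
\begin{equation*}
Y=B_0+B_1W
\end{equation*}
treats the individual effect $B_1$ as a random variable. Martin (2022) proposes to learn the law of $B=(B_0,B_1)$ given a large set of controls $X$, under the condition $B\ind W\mid X$, and so to separate observable from unobservable heterogeneity. His estimator requires a continuous treatment.

The binary case is the leading one in applications, and there the model is just a way of writing the potential outcomes $Y(0)=B_0$ and $Y(1)=B_0+B_1$. Remark 2.1 of Martin (2022) suggests that controls restore identification, because $W-\Ex[W|X]$ ranges over an interval. Given $X=x$, however, this variable still takes two values, and the conclusion fails. If $(Y(0),Y(1))$ is bivariate normal and independent of $(X,W)$, its correlation has no effect on the data. The question behind the remark remains: when does variation in the controls make up for the lack of variation in the treatment?

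One answer is known. If a designated covariate shifts $Y(0)$ without changing the law of $Y(1)$ given $Y(0)$, it can serve as an instrument for $Y(0)$. But a researcher with dozens of controls rarely knows of such a variable, and each control may modify the effect. This paper shows that the exclusion need not be known, and need not hold for any single control. It is enough that the controls act through two unknown scores, one attached to each potential outcome.

The main result, Theorem \ref{Thm::Ident}, establishes point identification of the law of $B$ given $X$ in this model. There is no parametric form and no restriction on the dependence between the potential outcomes at a given value of $X$. Besides regularity and completeness, the theorem only asks that the observed outcome laws do not fit into an exponential family with three parameters. An example shows that this cannot be weakened to two parameters.

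I then turn to exponential weights, where completeness is automatic. Theorem \ref{Thm::Linear} gives a condition for identification that is both necessary and sufficient. The only exceptions are textbook generalized linear models, so the normal example above belongs to a short list.

Finally, I construct an estimator for exponential weights. It runs a generic machine learning (ML) regression in each treatment arm, followed by a bivariate sieve regression. Theorem \ref{Thm::Rate} gives its rates and Theorem \ref{Thm::Lower} a matching lower bound for the distribution.

\paragraph{Related literature}
Nonparametric RC models with continuous regressors are studied by Beran and Hall (1992), Hoderlein, Klemel\"a and Mammen (2010), Masten (2018), Breunig (2021) and Gaillac and Gautier (2022). For a binary regressor, Hermann and Holzmann (2025) bound the variance of the slope and Fan and Park (2010) its distribution. Point identification has been obtained from rank invariance or independence of $B_0$ and $B_1$, see Heckman, Smith and Clements (1997), and from independent factors with auxiliary measurements, see Carneiro, Hansen and Heckman (2003). More recently, Liang (2026) indexes the coupling by a rank stickiness parameter, and Braun, Daoud and Pe\~na (2026) use covariate heterogeneity to identify deterministic counterfactual maps.

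The closest work is Wu and Mao (2025). They identify the joint law of categorical outcomes from several trials, assuming that the law of $Y(1)$ given $Y(0)$ is the same in all of them. Here that law varies with an unknown function of the controls, at the price of requiring continuous variation. Once an excluded direction is known, identification by completeness is a familiar step, see also D'Haultf\oe uille (2010). The contribution is that the data determine this direction.

Several tools come from elsewhere. Recovering an additive decomposition from a vanishing mixed derivative is standard in nonlinear independent component analysis, see Hyv\"arinen, Sasaki and Turner (2019) and Lachapelle et al.\ (2023), and the rank condition in Theorem \ref{Thm::Ident} (ii) is of their type. The special role of three dimensions goes back to Lie's work on double translation surfaces, see Little (1983). Exponential weights are a bivariate version of the model of Rathouz and Gao (2009). The exceptions in Theorem \ref{Thm::Linear} correspond to the diagonal exponential families classified by Bar-Lev et al.\ (1994). I include a short derivation of their list in two dimensions. What is new is that it describes exactly the failure of identification. The last step of the estimator is moment matching as in Wu and Yang (2020).

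\medskip
Section \ref{Sec::Model} presents the model and the identification results. Section \ref{Sec::Est} describes the estimator and Section \ref{Sec::Asymp} its rates. Section \ref{Sec::Concl} concludes. All proofs are in the Appendix.

\section{Model Setup and Identification}\label{Sec::Model}
We observe $(Y,W,X)$, where $Y=B_0+B_1W$, $W\in\{0,1\}$, and $X$ has arbitrary dimension. Identifying the law of $B$ given $X$ is the same as identifying that of $(Y(0),Y(1))$ given $X$.

\subsection{Two Unknown Scores}
\begin{assA}\label{A::Model}
(i) $B\ind W\mid X$ and $0<\PP(W=1|X)<1$.

(ii) There are a probability measure $Q$ on $\R^2$, positive measurable functions $a_0,a_1$ and scores $S=(S_0(X),S_1(X))\in\R^{d_0}\times\R^{d_1}$ such that the law of $(Y(0),Y(1))$ given $X$ is $Q_S$, where
\begin{equation}\label{Model}
Q_{s,t}(dy_0,dy_1)\;\propto\; a_0(y_0,s)\,a_1(y_1,t)\,Q(dy_0,dy_1).
\end{equation}

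(iii) $S$ has a Lebesgue density and takes values in an open connected set $\Omega$.

(iv) Each point of $\Omega$ has a complex neighborhood $U_0\times U_1$ such that every $a_w(y,\cdot)$ extends holomorphically to $U_w$ and $\int\sup_{U_0}|a_0(y_0,\cdot)|\,\sup_{U_1}|a_1(y_1,\cdot)|\,dQ<\infty$.
\end{assA}

I call $(Q,a_0,a_1,S)$ a \emph{structure}. All its components are unknown, including the dimensions $d_0,d_1\ge0$. The law of $B$ given $X$ is \emph{identified} if every structure that generates the same law of $(Y,W,X)$ has almost surely the same $Q_S$.

Part (i) is selection on observables with overlap. Part (ii) implies
\begin{equation}\label{CI}
Y(1)\ind X\mid Y(0),S_1\qquad\text{and}\qquad Y(0)\ind X\mid Y(1),S_0 .
\end{equation}
Thus each potential outcome, given the other, follows an index model with an unknown nonlinear index. The restriction of Wu and Mao (2025) corresponds to $d_1=0$. Since $Q$ is arbitrary, rank invariance, conditional independence and any other form of dependence are allowed. Part (iii) says that the two scores can vary separately. They may be strongly dependent and have small support, and they need not be smooth in $X$. Some condition of this kind is indispensable, because the choice $S_0=S_1=X$ would always allow conditionally independent outcomes. Part (iv) is a regularity condition on the weights alone. The outcomes may be continuous, discrete or mixed.

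\begin{rem}
Two examples show how (\ref{Model}) arises. First, let $S_w$ be a signal of $Y(w)$ with independent noise, say additive and logistic. Let $X$ be an unknown one-to-one transformation of $(S_0,S_1)$ and of further variables that are independent of $B$ given $S$. Bayes' rule gives (\ref{Model}), although no component of $X$ need be excluded from either outcome. Second, let $X=\Gamma B+\varepsilon$, where $\Gamma$ is an unknown matrix of rank two, $\varepsilon$ is independent normal noise with unknown nonsingular covariance, and $B$ has any law. Then (\ref{Model}) holds with $a_w(y,s)=e^{sy}$.
\end{rem}

Three definitions are needed. The score $S_0$ is \emph{complete} if the following holds at each $(s,t)\in\Omega$: a bounded function $g$ with $\int g(y_0)\,dQ_{s',t}=0$ for all $s'$ near $s$ vanishes almost surely. Completeness of $S_1$ is defined symmetrically. By uniqueness of the Laplace transform, it holds for every $Q$ if $a_w(y,s)=\exp(s\,h_w(y))$ with $h_w$ one-to-one.

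Next, let $p_w(\cdot|s,t)$ be the density of $Y(w)$ under $Q_{s,t}$ with respect to its law under $Q$. Put
\[
\ell(s,t)=\big(\log p_0(\cdot|s,t),\,\log p_1(\cdot|s,t)\big),
\]
where each of the two functions of $y$ is taken modulo additive constants.

Finally, the \emph{order} $r$ of the data is the smallest dimension of a vector $\theta(x)$ such that, for some measures $\nu_w$ and functions $T_w$,
\begin{equation}\label{Order}
\PP(Y\in dy\mid X=x,W=w)\;\propto\;\exp\{\theta(x)'T_w(y)\}\,\nu_w(dy),\qquad w=0,1,
\end{equation}
for almost every $x$. If there is no such representation, then $r=\infty$. The order depends only on the law of the observables.

\begin{theo}\label{Thm::Ident}
Let Assumption \ref{A::Model} hold. The law of $B$ given $X$ is identified in each of the following cases.
\begin{enumerate}[(i)]
\item Both scores are scalar and complete, and $r\ge4$.
\item The scores have any dimensions $d_0,d_1\ge1$, one of them is complete, and at some point of $\Omega$ the derivatives $\partial_{s_i}\ell$, $\partial_{t_i}\ell$, $\partial_{s_i}\partial_{s_j}\ell$, $\partial_{t_i}\partial_{t_j}\ell$ $(i\le j)$ are linearly independent modulo constants and null sets.
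\end{enumerate}
There are structures with complete scalar scores and $r=3$ for which the law of $B_1$ given $X$ is not identified.
\end{theo}

The conditions in (i) and (ii) concern the true structure only. Competing structures may have incomplete scores of any dimensions.

The condition $r\ge4$ is mild. Take a population of two types, with $Q=\frac12N(0,I)+\frac12N(\delta,I)$, $\delta_0\delta_1\ne0$, and $a_w(y,s)=e^{sy}$. The controls then move the share of each type. The log density of $Y(0)$ contains the term $\log(1+Ce^{\delta_0y+\delta_1t})$. These functions of $y$ have different complex singularities for different $t$, so $r=\infty$. The researcher does not need to know that $Q$ is a mixture.

The proof rests on the fact that, locally,
\begin{equation}\label{Additive}
\ell(s,t)=F(s)+G(t).
\end{equation}
The observed log densities therefore lie on a surface obtained by sliding one curve along another. If this surface does not fit into three dimensions, at least one of the two families of curves can be recovered from it. Along these curves one of the exclusions in (\ref{CI}) applies. Equation (\ref{Additive}) also shows that the model restricts the observables. Like any assumption that links the two potential outcomes, however, it cannot be verified from the data.

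\subsection{Exponential Weights}\label{Sec::Linear}
A structure is \emph{linear} if its scores are scalar and
\begin{equation}\label{Tilt}
Q_{s,t}(dy_0,dy_1)=\exp\{sy_0+ty_1-\Lambda(s,t)\}\,Q(dy_0,dy_1).
\end{equation}
Here $\Lambda$ is the cumulant generating function of $Q$, and $\Omega$ is the interior of its domain. In the varying RC model the controls change the mean of $B$ by shifting its law. In (\ref{Tilt}) they do so by reweighting it.

Suppose that $Q$ is not concentrated on a line. Then $\nabla\Lambda$ is an analytic diffeomorphism of $\Omega$ onto an open set $\mathcal O$, and the laws (\ref{Tilt}) can be indexed by their mean $m=(m_0,m_1)\in\mathcal O$. This index is observable, since
\[
m_w(X)=\Ex[Y\mid X,W=w].
\]
Write $\Ex_m$ for expectation under the law with mean $m$, and $\partial_w=\partial/\partial m_w$. Let $v_0(m)$ and $v_1(m)$ be the variances of the potential outcomes and $v_{01}(m)$ their covariance.

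\begin{lem}\label{Lem::Cov}
Consider a linear structure with $Q$ not concentrated on a line. For bounded $g$ put $\gamma(m)=\Ex_m[g(Y(0))]$. Then
\begin{equation}\label{CovId}
v_{01}\,\partial_1\gamma=\Cov_m\big(g(Y(0)),Y(0)\big)-v_0\,\partial_0\gamma ,
\end{equation}
and the same holds with the arms interchanged. The $k$-th conditional cumulant of $B_1$ is
\begin{equation}\label{Cum}
\kappa_k(m)=D^{k-1}(m_1-m_0),\qquad D=(v_{01}-v_0)\,\partial_0+(v_1-v_{01})\,\partial_1 .
\end{equation}
\end{lem}

Every term in (\ref{CovId}) other than $v_{01}$ is observable. Hence the covariance has a closed form whenever the law of the untreated outcome depends on the treated mean, holding its own mean fixed. The same is then true of the unobservable heterogeneity $\Var(B_1|X)=v_0+v_1-2v_{01}$. The next theorem settles all cases.

\begin{theo}\label{Thm::Linear}
Let Assumption \ref{A::Model} hold for a linear structure with $Q$ not concentrated on a line. The law of $B$ given $X$ fails to be identified among linear structures if and only if, after a fixed affine transformation of the outcome in each arm, the laws of $Y$ given $(X,W=0)$ and given $(X,W=1)$ are almost surely
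\begin{enumerate}[(a)]
\item both normal, with variances that do not depend on $X$, or
\item both Poisson, or
\item both binomial, with the same fixed number of trials, or
\item each gamma or negative binomial, with the same fixed shape parameter.
\end{enumerate}
In these cases even $\Var(B_1|X)$ is not identified.
\end{theo}

Binary outcomes fall under (c). Outcomes that take three values are already covered by the positive result, unless both arms are exactly binomial.

\section{Estimation of Conditional Random Coefficient Distributions}\label{Sec::Est}
This section considers linear structures with $|Y(w)|\le1$ and an i.i.d.\ sample of size $n$. For a test point $x$, the targets are the law $P_x$ of $B_1$ given $X=x$ and its moments $\mu_k(x)$.

The controls enter only through $m(X)$, so ML is needed for two mean regressions and nothing else. Fix a closed rectangle $\mathcal M\subset\mathcal O$ and a bounded function $g$, for instance $g(y)=y^2$. Set $K=\lceil\log^2n\rceil$ and $J=\lfloor\lambda\log n/\log\log n\rfloor$ for a constant $\lambda>0$.

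\paragraph{Estimation Procedure}
\begin{enumerate}[\quad Step 1:]
\item Split the sample into halves. On the first half, learn $\widehat m=(\widehat m_0,\widehat m_1)$ with any ML method.
\item On the second half, keep the observations with $\widehat m(X_i)\in\mathcal M$. Run least squares regressions on polynomials in $\widehat m(X_i)$ of degree at most $K$ in each variable. Regress $Y_i^2$ in arm $w$ to obtain $\widehat q_w$. Regress $g(Y_i)$ and $Y_ig(Y_i)$ in arm $0$ to obtain $\widehat\gamma$ and $\widehat\zeta$.
\item As functions of $m$, set
\[
\widehat v_w=\widehat q_w-m_w^2,\qquad
\widehat v_{01}=\frac{\widehat\zeta-m_0\widehat\gamma-\widehat v_0\,\partial_0\widehat\gamma}{\partial_1\widehat\gamma}.
\]
Insert these in (\ref{Cum}), evaluate at $\widehat m(x)$, and convert the cumulants into moments $\widehat\mu_k(x)$.
\item Let $\widehat P_x$ minimize $\max_{k\le J}|\int b^k\,dP(b)-\widehat\mu_k(x)|$ over probability measures $P$ on $[-2,2]$.
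\end{enumerate}
Steps 2 and 3 are in closed form, and Step 4 is a convex problem. Neither the scores nor the propensity score are estimated.

\section{Asymptotic Analysis}\label{Sec::Asymp}
Let $\mathcal W_1$ denote the Wasserstein distance, that is, the largest difference between the integrals of a 1-Lipschitz function under two laws.

\begin{assA}\label{A::Rate}
(i) The structure is linear, $Q$ is not concentrated on a line, and $|Y(w)|\le1$.
(ii) $\PP(W=1|X)$ is bounded away from zero and one.
(iii) The density of $m(X)$ is bounded away from zero on $\mathcal M$, and $m(x)$ is an interior point of $\mathcal M$.
(iv) $\partial_1\gamma\ne0$ on $\mathcal M$.
\end{assA}

Part (iv) is a relevance condition on observables. If the law of $Y(0)$ depends on $m_1$ at all, then by analyticity there is a $g$ for which it holds near almost every point of $\mathcal O$.

\begin{assA}\label{A::ML}
For some $\varphi\in(0,1/2]$, $\ \|\widehat m-m\|_{L_2(P_X)}+|\widehat m(x)-m(x)|=O_p(n^{-\varphi})$.
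\end{assA}

As in Martin (2022), only a rate is required of the ML method, and $\varphi$ may be arbitrarily small.

\begin{theo}\label{Thm::Rate}
Under Assumptions \ref{A::Model}--\ref{A::ML}, for each fixed $k$,
\[
\widehat\mu_k(x)-\mu_k(x)=O_p\big(n^{-\varphi}(\log n)^{4k+10}\big).
\]
If $\lambda<\varphi/6$, then also
\[
\mathcal W_1(\widehat P_x,P_x)=O_p\Big(\frac{\log\log n}{\log n}\Big).
\]
\end{theo}

Up to logarithms, the conditional variance of the individual effect is thus learned as fast as the two conditional means, although no individual effect is ever observed. I have not optimized the power of the logarithm. The full distribution is much harder to learn, and this is not a defect of the estimator.

\begin{theo}\label{Thm::Lower}
Let a structure $\mathcal S$ satisfy Assumptions \ref{A::Model}--\ref{A::ML}. Suppose that its scores are bounded and that $Q_{S(x)}$ is at least a positive multiple of Lebesgue measure on some square. Then there are $c>0$ and linear structures $\mathcal S_n$ with the same scores such that every estimator $\check P_x$ satisfies
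\[
\liminf_{n\to\infty}\ \max_{\mathcal T\in\{\mathcal S,\mathcal S_n\}}\ \PP_{\mathcal T}\Big(\mathcal W_1(\check P_x,P_x^{\mathcal T})\ge c\,\frac{\log\log n}{\log n}\Big)\ge\frac12 .
\]
For large $n$ the $\mathcal S_n$ satisfy Assumptions \ref{A::Rate} and \ref{A::ML} on a slightly smaller rectangle, with constants that do not depend on $n$.
\end{theo}

The lower bound holds even when the scores are known. Not knowing them therefore costs nothing in this rate.

\section{Conclusion}\label{Sec::Concl}
Controls can identify the distribution of individual effects of a binary treatment when they reweight the potential outcomes through two separately varying scores. The researcher does not have to know the scores or the dependence between the outcomes. With complete scalar scores, identification can fail only if the data follow an exponential family with at most three parameters, and for exponential weights the failures form an explicit list. The estimation theory given here covers bounded outcomes and exponential weights. Estimation with unknown weight functions and the construction of confidence intervals remain open.

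\appendix
\section{Proof of Theorems}
Three auxiliary lemmas are collected at the end. The letter $C$ denotes constants that may change from line to line.

\begin{proof}[Proof of Theorem \ref{Thm::Ident}]
\emph{Step 1: Setup.} By (\ref{Model}),
\[
p_0(y|s,t)\propto a_0(y,s)\int a_1(y_1,t)\,Q(dy_1|y_0=y),
\]
and symmetrically for $p_1$. This gives (\ref{Additive}) on every box in $\Omega$. By Assumption \ref{A::Model} (iv) and a countable cover of $\Omega$, the densities are positive and analytic on $\Omega$ for all $y$ outside one null set.

Take a second structure that generates the same data, and mark it by tildes. The marginals of $\tilde Q$ and $Q$ are equivalent, since both are equivalent to the observed outcome laws. So we may take $\tilde p_w$ with respect to the marginals of $Q$ as well. By Fubini's theorem there are sets $N_w$ of full measure such that, for each $y\in N_w$, both densities are positive and analytic and $p_w(y|S)=\tilde p_w(y|\tilde S)$ almost surely.

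Regard $\ell$ and $\tilde\ell$ as maps into the space $\mathcal V$ of pairs of functions on $N_0$ and $N_1$, each modulo constants. A \emph{coordinate} is a finite linear combination of the functionals $f\mapsto f_w(y)-f_w(y')$. Coordinates separate the points of $\mathcal V$, so vectors are independent exactly when some determinant of their coordinates is nonzero. All coordinates of $\ell$ and $\tilde\ell$ are analytic. Two facts follow.
\begin{enumerate}[(F1)]
\item A finite family of derivatives of $\ell$ attains its maximal rank on an open set of full measure.
\item An analytic curve $h$ for which $h$ and $h'$ are everywhere dependent spans at most one dimension. This is the Wronskian criterion, and it also holds modulo a finite-dimensional subspace.
\end{enumerate}

In case (i), fix any rectangle in $\Omega$, and let $V_F$ and $V_G$ be the spans of the values of $F'$ and $G'$ on it. Then
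\begin{equation}\label{Dim4}
\dim(V_F+V_G)\ge4 .
\end{equation}
Otherwise all $4\times4$ determinants of coordinates of first derivatives of $\ell$, taken at any four points, vanish on the rectangle and hence on $\Omega$. Then $\ell(\Omega)$ lies in an affine space of dimension three, which gives $r\le3$.

If $F'\equiv0$ on the rectangle, completeness forces $Y(0)$ to be constant, and the marginals determine the joint law. The same holds if $G'\equiv0$. Excluding these cases, $F'(s)$ and $G'(t)$ are independent at some point, since otherwise $V_F+V_G$ would be a line.

Lemma \ref{Lem::Match} therefore applies in both (i) and (ii). It reduces the claim to the following. Let $U\subset\tilde\Omega$ be a ball and $\Phi=(\sigma,\tau):U\to\Omega$ an analytic submersion with $\tilde\ell=\ell\circ\Phi$. We must show that
\begin{equation}\label{Goal}
\tilde Q_z=Q_{\Phi(z)}\qquad\text{for all }z=(\tilde s,\tilde t)\in U .
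\end{equation}

\emph{Step 2: The mixed derivative.} Let the subscript $i$ denote differentiation in a component of $\tilde s$, and $j$ in a component of $\tilde t$. Since $\tilde\ell$ is also additive,
\begin{equation}\label{Mixed}
0=\tilde\ell_{ij}=F''[\sigma_i,\sigma_j]+G''[\tau_i,\tau_j]+F'\sigma_{ij}+G'\tau_{ij}.
\end{equation}

In case (ii), (F1) and (\ref{Mixed}) show that the symmetrized tensor product of $\sigma_i$ and $\sigma_j$ vanishes on a nonempty open set. Hence $|\sigma_i|^2|\sigma_j|^2=0$ there. By analyticity, either all $\sigma_i$ or all $\sigma_j$ vanish on $U$. So $\sigma$ depends on only one of the blocks $\tilde s,\tilde t$, and the same is true of $\tau$. By symmetry we may assume that $S_0$ is the complete score.

In case (i), choose a rectangle $R\subset\Phi(U)$ on which every subfamily of $\{F',F'',G',G''\}$ has constant rank. I claim that one of the statements
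\begin{equation}\label{Alt}
G''\notin\spn(F',F'',G'),\qquad F''\notin\spn(G',G'',F')
\end{equation}
holds throughout $R$. If not, both fail throughout $R$. Put $L_s=\spn(F'(s),F''(s))$ and $M_t=\spn(G'(t),G''(t))$. Applying (F2) to $G'$ modulo $L_s$, and to $F'$ modulo $M_t$, gives
\[
\dim(V_G+L_s)\le3,\qquad\dim(V_F+M_t)\le3\qquad\text{for all }(s,t)\in R .
\]
If $\dim V_F\le2$, then $V_F=L_s$ for some $s$ by (F2), and the first inequality contradicts (\ref{Dim4}). If $\dim V_F\ge3$, the second inequality gives $\dim V_F=3$ and $M_t\subset V_F$ for all $t$. Then $V_G\subset V_F$, which again contradicts (\ref{Dim4}). This proves the claim.

Both scores are complete in case (i), so we may assume that the first statement in (\ref{Alt}) holds. Then (\ref{Mixed}) gives $\tau_i\tau_j=0$ on $\Phi^{-1}(R)$. By analyticity, $\tau$ depends on only one block on $U$.

\emph{Step 3: Equality of the joint laws.} In both cases $S_0$ is complete and $\tau$ depends on only one block. Call this block $z'$ and the other $z''$. A \emph{slice} is a subset of $U$ on which one block is fixed.

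If $\sigma$ also depends only on $z'$, then $\Phi$ is a submersion on each slice with $z''$ fixed. Otherwise, consider the slices with $z'$ fixed. On them $\tau$ is constant, and $\sigma$ is a submersion at a dense set of points of $U$. In case (i) this holds because $\sigma$ is scalar and analytic, and in case (ii) because $\sigma$ depends only on $z''$.

Either way, each $z^*$ in a dense subset of $U$ belongs to a subset $T$ of a slice on which $\tau$ is constant and $\sigma$ covers a neighborhood of $\sigma(z^*)$. As $z$ ranges over $T$:
\begin{itemize}
\item $Q_{\Phi(z)}$ and $\tilde Q_z$ have the same marginals;
\item under $Q_{\Phi(z)}$ the law of $Y(1)$ given $Y(0)$ is fixed, and the laws of $Y(0)$ are boundedly complete;
\item under $\tilde Q_z$ one of the two conditional laws is fixed, because one of its scores is fixed.
\end{itemize}
Lemma \ref{Lem::Transfer} gives $\tilde Q_{z^*}=Q_{\Phi(z^*)}$, and (\ref{Goal}) follows by continuity.

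\emph{Step 4: Sharpness.} Let $X=(X_0,X_1)$ be uniform on $(0,1)^2$ and let $W$ be randomized. Given $X$, let $A_0,A_1$ be binary with $\PP(A_w=0|X)=X_w$ and a constant odds ratio $\omega\in(0,\infty)$. Let $Z$ be a conditionally independent binary variable with odds $(X_1/X_0)^2$. Set $Y(w)=A_w+2Z$.

The law of the data does not involve $\omega$. Its order is three, with natural parameters given by the logits of $X_0$ and $X_1$ and by $\log(X_1/X_0)$. The cell probabilities of $(A_0,A_1)$ at $(u_0,u_1)$ are proportional to $\omega^{u_0u_1}s^{u_0}t^{u_1}$, where $(s,t)\in(0,\infty)^2$ is a diffeomorphic image of $X$. Since $X_1/X_0=(1+s)/(1+t)$, equation (\ref{Model}) holds for every $\omega$ with
\[
a_0(u+2z,s)=s^u(1+s)^{2z},\qquad a_1(u+2z,t)=t^u(1+t)^{-2z},\qquad u,z\in\{0,1\}.
\]
In each arm these four functions of the score are linearly independent, so both scores are complete. Yet the conditional law of $B_1=A_1-A_0$ depends on $\omega$.
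\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem::Cov}]
The Jacobian of $m=\nabla\Lambda$ is the covariance matrix. The chain rule therefore gives
\begin{equation}\label{Chain}
\partial_s=v_0\,\partial_0+v_{01}\,\partial_1,\qquad\partial_t=v_{01}\,\partial_0+v_1\,\partial_1 .
\end{equation}
Differentiating (\ref{Tilt}) gives $\partial_s\gamma=\Cov_m(g(Y(0)),Y(0))$, which is (\ref{CovId}). The $k$-th cumulant of $Y(1)-Y(0)$ is $(\partial_t-\partial_s)^k\Lambda$, which is (\ref{Cum}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm::Linear}]
\emph{Step 1: Reduction.} Take a second linear structure that generates the same data. It has the same $m(X)$, which has a density, so $\tilde Q$ is not concentrated on a line. Let $\mathcal C$ be a connected component of $\mathcal O\cap\tilde{\mathcal O}$ with $\PP(m(X)\in\mathcal C)>0$. Probabilities of Borel sets are analytic in $m$, so the two families have the same marginals at every $m\in\mathcal C$.

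Suppose that $v_{01}=\tilde v_{01}$ on $\mathcal C$. The inverse mean maps then have the same Jacobian and differ by a constant $z_0$. Thus $\nabla\tilde\Lambda(z+z_0)=\nabla\Lambda(z)$ whenever $\nabla\Lambda(z)\in\mathcal C$. For each $m\in\mathcal C$, the two joint laws with mean $m$ have the same cumulant generating function near zero, and they coincide.

Failure of identification therefore requires a component on which $v_{01}\not\equiv\tilde v_{01}$. By (\ref{CovId}), $(v_{01}-\tilde v_{01})\,\partial_1\gamma=0$ there. By analyticity $\partial_1\gamma\equiv0$ on $\mathcal C$ for every bounded $g$, and likewise in the other arm.

\emph{Step 2: Classification.} Choose a small rectangle in $\mathcal C$ on which one of the two structures has nonzero covariance, and work with that structure. On the rectangle the law of $Y(w)$ depends only on $m_w$. Changing $S_w$ tilts this law exponentially and changes $m_w$ strictly monotonically. So these laws belong to a natural exponential family with variance function $v_w(m_w)$. By (\ref{Chain}),
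\[
\partial_sv_{01}=\Lambda_{sst}=\partial_tv_0=v_{01}v_0',\qquad
\partial_tv_{01}=\Lambda_{stt}=\partial_sv_1=v_{01}v_1' .
\]
Computing $\Lambda_{sstt}$ from each of the two identities yields
\[
v_{01}v_0'v_1'+v_{01}^2v_0''=v_{01}v_0'v_1'+v_{01}^2v_1'' .
\]
Hence $v_0''(m_0)=v_1''(m_1)$ on the rectangle. Both variance functions are therefore polynomials of degree at most two, with the same quadratic coefficient.

By Morris (1982), a natural exponential family with such a variance function is an affine image of one of the following: normal or Poisson (coefficient $0$), binomial with $N$ trials (coefficient $-1/N$), or gamma, negative binomial or generalized hyperbolic secant with shape $\alpha$ (coefficient $1/\alpha$). To obtain the list (a)--(d), it remains to show that both families are normal if one of them has support $\R$.

Suppose that $Y(0)$ has support $\R$, and fix one joint law from the rectangle. Since tilting in $Y(1)$ keeps $Y(0)$ in its family,
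\[
\log\Ex\big[e^{hY(1)}\mid Y(0)=y\big]=\phi(h)\,y+\psi(h)
\]
for small $h$ and almost every $y$. The left side is convex in $h$, so $\phi''(h)y+\psi''(h)\ge0$ for arbitrarily large $y$ of both signs. Thus $\phi(h)=ah$, where $a=v_{01}/v_0\ne0$, and $\varepsilon=Y(1)-aY(0)$ is independent of $Y(0)$. In particular $Y(1)$ has support $\R$. By symmetry, $Y(0)-bY(1)$ is independent of $Y(1)$, where $b=v_{01}/v_1$.

The linear forms $aY(0)+\varepsilon$ and $(1-ab)Y(0)-b\varepsilon$ are therefore independent. All four coefficients are nonzero because $0<ab<1$. By the Darmois--Skitovich theorem, $Y(0)$ and $\varepsilon$ are normal, and so is $Y(1)$.

Now return to the true structure. For $z$ and $z^*$ in an open subset of $\Omega$, the function $\log p_w(y|z)-\log p_w(y|z^*)$ is affine in $y$. By analyticity this holds for all $z\in\Omega$. The observed laws thus belong almost surely to one of the pairs (a)--(d).

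\emph{Step 3: Converse.} For each pair there is a positively correlated $Q$ all of whose tilts have marginals in the required families.
\begin{enumerate}[(a)]
\item Take a bivariate normal law with the given variances and correlation $1/2$.
\item Take $(Z_0+Z,\,Z_1+Z)$ with independent Poisson variables $Z_0,Z_1,Z$.
\item Take the sum of $N$ independent copies of a binary pair with odds ratio $2$.
\item Let $H$ be gamma with shape $\alpha$ and unit scale. Given $H$, let $Z_0,Z_1$ be independent Poisson variables with mean $H$. Given these, let $H'$ be gamma with shape $\alpha+Z_0$ and unit scale. The pairs $(H,H')$, $(H,Z_0)$ and $(Z_0,Z_1)$ have moment generating functions
\[
\big((1-s)(1-t)-t\big)^{-\alpha},\qquad(2-s-e^t)^{-\alpha},\qquad(3-e^s-e^t)^{-\alpha},
\]
which are finite exactly where the bracket is positive, with $t<1$ in the first case. Fixing one argument shows that the tilted marginals are gamma or negative binomial with shape $\alpha$.
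\end{enumerate}
In each case every tilt has positive covariance, and the domain of $\Lambda$ is open. For such a family $\nabla\Lambda$ maps the domain onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, Theorem 9.2). Here this is the product of the two marginal mean ranges. Setting $S=(\nabla\Lambda)^{-1}(m(X))$ gives a linear structure that generates the data. The product of the two marginal families gives another, with covariance zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm::Rate}]
Let $\mathcal M_K$ be the complex $K^{-2}$-neighborhood of $\mathcal M$. Apply Lemma \ref{Lem::Sieve} to the four regressions in Step 2. By Assumption \ref{A::Rate} (iv), $\partial_1\widehat\gamma$ is bounded away from zero on $\mathcal M_K$ with probability tending to one. Identity (\ref{CovId}) extends analytically to $\mathcal M_K$. Hence $\widehat v_0,\widehat v_1,\widehat v_{01}$ are holomorphic there and
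\[
\eta:=\sup_{\mathcal M_K}\big(|\widehat v_0-v_0|+|\widehat v_1-v_1|+|\widehat v_{01}-v_{01}|\big)+|\widehat m(x)-m(x)|=O_p(K^5n^{-\varphi}).
\]
We may also assume $\eta\le1$ and $\widehat m(x)\in\mathcal M$.

Let $\widehat D$ be the estimated operator and write
\[
\widehat D^{k-1}-D^{k-1}=\sum_{j=0}^{k-2}\widehat D^{j}(\widehat D-D)D^{k-2-j}.
\]
At each differentiation, shrink the neighborhood by $1/(kK^2)$. By Cauchy's inequality each differentiation costs a factor $CkK^2$. One further differentiation bounds the Lipschitz constant of $\kappa_k$ on $\mathcal M$. So the true and estimated cumulants of order $k$ are bounded by $(CkK^2)^k$, and
\[
|\widehat\kappa_k(\widehat m(x))-\kappa_k(m(x))|\le\eta\,(CkK^2)^k\qquad\text{for all }k\ge1 .
\]
The $k$-th moment is a sum of at most $k^k$ products of cumulants whose orders add up to $k$. Therefore
\begin{equation}\label{MomErr}
|\widehat\mu_k(x)-\mu_k(x)|\le\eta\,(CkK)^{2k}\qquad\text{for all }k\ge1,
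\end{equation}
which proves the first claim.

Since $P_x$ is feasible in Step 4, the first $J$ moments of $\widehat P_x$ and $P_x$ differ by at most $2\eta(CJK)^{2J}$. By Jackson's theorem, a 1-Lipschitz function on $[-2,2]$ that vanishes at zero is within $C/J$ of a polynomial of degree $J$. This polynomial is bounded by a constant, so its absolute coefficients sum to at most $C^J$. Thus
\[
\mathcal W_1(\widehat P_x,P_x)\le C/J+\eta\,(CJK)^{2J}.
\]
As $(CJK)^{2J}=n^{6\lambda+o(1)}$ and $6\lambda<\varphi$, the second term is $o_p(1/J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm::Lower}]
Normalize $S(x)=0$, so that $Q$ is at least $\epsilon$ times Lebesgue measure on a square $[z_0,z_0+h]\times[z_1,z_1+h]$. Let $k=\lceil3\log n/\log\log n\rceil$ and $\omega=4\pi k/h$.

The function $\cos\omega y$ has $2k$ periods on $[0,h]$. A polynomial of degree less than $k$ has constant sign on at least $k$ of them. On each such period its $L_1$-distance from the cosine is at least $2/\omega$, so the total distance is at least $h/(2\pi)$. By the Hahn--Banach theorem there is a function $u$ on $[0,h]$ with $|u|\le1$ that is orthogonal to these polynomials and satisfies $\int u(y)\cos\omega y\,dy\ge h/(2\pi)$. Define $\mathcal S_n$ by the probability measure
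\[
Q^{(n)}=Q+\epsilon\,u(y_0-z_0)\,u(y_1-z_1)\,dy_0\,dy_1 ,
\]
keeping the scores and the law of $(X,W)$.

The integral of the 1-Lipschitz function $\omega^{-1}\cos(\omega(b-z_1+z_0))$ under the law of $B_1$ given $X=x$ changes by $\epsilon\,\omega^{-1}|\int u(y)e^{i\omega y}dy|^2$. The two targets are therefore at distance at least $c'/k$ for some $c'>0$.

Taylor's formula gives $|\int e^{ty}u(y)\,dy|\le C^k/k!=O(n^{-2})$, uniformly over bounded complex $t$. Each marginal of the tilted perturbation contains such an integral as a factor. Hence the laws of one observation differ by $O(n^{-2})$ in total variation, and the laws of the sample by $O(n^{-1})$. Le Cam's two-point inequality gives the lower bound.

The same estimate shows that $\Lambda$ and $\gamma$, as functions of the scores, change by $O(n^{-2})$ together with their derivatives, uniformly on bounded sets. So Assumption \ref{A::Rate} persists on a slightly smaller rectangle. Assumption \ref{A::ML} persists because $m$ changes by $O(n^{-2})$ and the sample laws merge in total variation.
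\end{proof}

\begin{lem}\label{Lem::Match}
In the setting of Step 1 of the proof of Theorem \ref{Thm::Ident}, suppose that the first derivatives of $\ell$ are linearly independent at some point. Then there are countably many balls $U\subset\tilde\Omega$ and analytic submersions $\Phi:U\to\Omega$ with $\tilde\ell=\ell\circ\Phi$ on $U$ such that, almost surely, $\tilde S\in U$ and $S=\Phi(\tilde S)$ for one of them.
\end{lem}
\begin{proof}
Choose a vector $\pi$ of $d_0+d_1$ coordinates such that the Jacobian determinant of $\pi\ell$ is nonzero at some point, and hence almost everywhere. Then $S$ is almost surely a regular point of $\pi\ell$, and $\pi\ell(S)=\pi\tilde\ell(\tilde S)$ has a density. By Sard's theorem, $\tilde S$ is almost surely a regular point of $\pi\tilde\ell$.

Consider all pairs of balls $O\subset\Omega$ and $U\subset\tilde\Omega$ with rational centers and radii such that $\pi\ell$ is a diffeomorphism on $O$, $\pi\tilde\ell$ is a submersion on $U$, and $\pi\tilde\ell(U)\subset\pi\ell(O)$. The events $\{S\in O,\tilde S\in U\}$ cover the sample space up to a null set. Discard those of probability zero. On each remaining event, $S=\Phi(\tilde S)$ almost surely, where $\Phi=(\pi\ell|_O)^{-1}\circ\pi\tilde\ell$. Since $\tilde S$ has a density, each coordinate of $\tilde\ell-\ell\circ\Phi$ vanishes on a set of positive Lebesgue measure, and hence on $U$.
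\end{proof}

\begin{lem}\label{Lem::Transfer}
Let $P_z$ and $\tilde P_z$, $z\in T$, be laws of $(Y(0),Y(1))$ with the same marginals for each $z$. Suppose that the laws of $Y(0)$ are boundedly complete, and that under $P_z$ the law of $Y(1)$ given $Y(0)$ does not depend on $z$. If under $\tilde P_z$ one of the two conditional laws does not depend on $z$, then $P_z=\tilde P_z$ for all $z$.
\end{lem}
\begin{proof}
Let $E$ be a Borel set. Suppose first that the law of $Y(1)$ given $Y(0)$ is fixed under $\tilde P_z$. The two conditional probabilities of $\{Y(1)\in E\}$ given $Y(0)$ have the same mean for all $z$. By completeness they coincide.

Suppose instead that the law of $Y(0)$ given $Y(1)$ is fixed, and put $f(y)=\tilde P_z(Y(0)\in E\mid Y(1)=y)$. With expectations under $P_z$, equality of the marginals gives $\Ex[f(Y(1))]=P_z(Y(0)\in E)$ for all $z$. By completeness, $\Ex[f(Y(1))\mid Y(0)]=1_E(Y(0))$. Since $0\le f\le1$, this forces $f(Y(1))=1_E(Y(0))$ almost surely under $P_z$. So, for every Borel set $E'$,
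\[
P_z(E\times E')=\Ex\big[f(Y(1))\,1_{E'}(Y(1))\big]=\tilde P_z(E\times E').\qedhere
\]
\end{proof}

\begin{lem}\label{Lem::Sieve}
Let Assumptions \ref{A::Model}--\ref{A::ML} hold. For bounded $h$, let $f(m)=\Ex_m[h(Y(w))]$, and let $\widehat f$ be the regression of $h(Y_i)$ in arm $w$ as in Step 2. Then
\[
\sup_{\mathcal M_K}\big(|\widehat f-f|+|\nabla\widehat f-\nabla f|\big)=O_p(K^5n^{-\varphi}).
\]
\end{lem}
\begin{proof}
The function $f$ is analytic near $\mathcal M$. Its truncated Chebyshev series $f_K$ therefore approximates $f$ and $\nabla f$ with error $O(e^{-cK})=o(n^{-1})$ on a fixed complex neighborhood of $\mathcal M$. For polynomials $p$ of degree at most $K$ in each variable, with norms taken on $\mathcal M$, the inequalities of Nikolskii, Markov and Bernstein give
\begin{equation}\label{Poly}
\|p\|_\infty\le CK^2\|p\|_2,\qquad\|\nabla p\|_\infty\le CK^2\|p\|_\infty,\qquad\sup_{\mathcal M_K}|p|\le C\|p\|_\infty .
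\end{equation}

Let $\Ex_n$ be the average over the second half of the sample, and put
\[
\|p\|_n^2=\Ex_n\big[1\{W=w,\ \widehat m(X)\in\mathcal M\}\,p(\widehat m(X))^2\big].
\]
Take $\|p\|_2=1$ and $\chi(m)=\min\{1,K^5\operatorname{dist}(m,\mathcal M^c)\}$. By (\ref{Poly}), $p^2\chi$ is Lipschitz on $\R^2$ with constant $CK^9$, and $\int p^2\chi\ge1-C/K$. Hence
\[
\|p\|_n^2\ge\Ex_n\big[1\{W=w\}(p^2\chi)(m(X))\big]-CK^9\,\Ex_n|\widehat m(X)-m(X)| .
\]
The last term is $o_p(1)$. The first is a quadratic form in $p$ whose expectation is bounded away from zero, by Assumption \ref{A::Rate} (ii) and (iii). In an orthonormal basis, its matrix is within $O_p(K^4n^{-1/2})$ of its expectation in Frobenius norm. So, with probability tending to one, $\|p\|_2\le C\|p\|_n$ for all $p$.

For the observations in the regression, write $h(Y_i)=f_K(\widehat m(X_i))+r_i+\xi_i$ with $\xi_i=h(Y_i)-f(m(X_i))$. Since $f$ is bounded on $\mathcal O$ and Lipschitz near $\mathcal M$, we have $|r_i|\le C|\widehat m(X_i)-m(X_i)|+o(n^{-1})$. Given the first half of the sample and all $(X_i,W_i)$, the $\xi_i$ are independent, bounded and centered. Least squares is an orthogonal projection onto a space of dimension at most $(K+1)^2$, so
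\[
\|\widehat f-f_K\|_n=O_p(n^{-\varphi}+Kn^{-1/2})=O_p(Kn^{-\varphi}).
\]
Applying (\ref{Poly}) to $\widehat f-f_K$ and its derivatives completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bar-Lev, S. K., D. Bshouty, P. Enis, G. Letac, I. Lu and D. Richards (1994). The diagonal multivariate natural exponential families and their classification. \emph{Journal of Theoretical Probability} 7, 883--929.

Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20, 1970--1984.

Braun, M., A. Daoud and J. M. Pe\~na (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

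Breunig, C. (2021). Varying random coefficient models. \emph{Journal of Econometrics} 221, 381--408.

Carneiro, P., K. T. Hansen and J. J. Heckman (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \emph{International Economic Review} 44, 361--422.

D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

Fan, Y. and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli} 28, 504--524.

Heckman, J. J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. \emph{Review of Economic Studies} 64, 487--535.

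Hermann, P. and H. Holzmann (2025). Bounded support in linear random coefficient models: Identification and variable selection. \emph{Econometric Theory} 41, 947--976.

Hoderlein, S., J. Klemel\"a and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. \emph{Econometric Theory} 26, 804--837.

Hyv\"arinen, A., H. Sasaki and R. E. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{Proceedings of AISTATS}.

Lachapelle, S., D. Mahajan, I. Mitliagkas and S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. \emph{Advances in Neural Information Processing Systems} 36.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

Little, J. B. (1983). Translation manifolds and the converse of Abel's theorem. \emph{Compositio Mathematica} 49, 147--171.

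Martin, S. (2022). Estimation of conditional random coefficient models using machine learning techniques. arXiv:2201.08366.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies} 85, 1193--1250.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \emph{Annals of Statistics} 10, 65--80.

Rathouz, P. J. and L. Gao (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.

Wu, P. and X. Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\endgroup
\end{document}
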